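# The Sphericity of Sparse Graphs in an Arbitrary Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $d$-degenerate graph on $n\ge2$ vertices is shown to be a unit ball graph in every real normed space of dimension at least $Cd^{120}\log n$. The Euclidean bounds of Frankl and Maehara for trees and for graphs of bounded degree therefore hold for all norms, with a larger power of the degree. In dimension at least $(2d)^C\log n$ the edge lengths can be prescribed exactly, provided they lie in $[1,1+cd^{-6}]$. In particular, the graph is then the contact graph of a packing of translates of any given convex body. Here $c,C>0$ are absolute constants.

## 1. UPPER BOUNDS THAT HOLD FOR EVERY NORM

All our bounds come from one lemma, which plays the part that the Johnson–Lindenstrauss lemma plays in the paper of Frankl and Maehara [9]. Its proof occupies Section 2. The letters $c,C$ denote positive absolute constants that may change from place to place, and $\mu_S$ is the measure $\mu$ conditioned on $S$.

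**Lemma.** *For each integer $d\ge1$ there are $\varepsilon,\rho,\lambda\in(0,1)$, with $\varepsilon\ge cd^{-6}$ and $\lambda\rho^2\ge cd^{-119}$, such that the following holds. Let $K$ be the unit ball of a norm $\|\cdot\|$ on $\mathbb R^k$, where $k\ge Cd^{20}$. Then there are a Euclidean norm $|\cdot|$ with unit ball $B$, a convex body $A\subset K$, and a number $b\in[\lambda k,k]$ with the properties below. Here $\gamma$ is the Gaussian measure with density proportional to $\exp(-\lambda k|x|^2/2)$, $\mu=\gamma_A$, and* dist *refers to $|\cdot|$.*

*(i) With probability at least $e^{-b}$, all pairwise differences of $2(d+1)^2$ independent samples from $\mu$ lie in $K$.*

*(ii) If $\mu(S),\mu(T)\ge e^{-(3d+4)b}$, and $x\sim\mu_S$ and $y\sim\mu_T$ are independent, then*
$$\mathbb E\operatorname{dist}\big(x-y,(1+3\varepsilon)K\big)>\rho .$$

*(iii) For $t\ge1$, the ball $B$ is covered by $\exp(C_1k/t)$ translates of $tK$, where $C_1\ge1$ is absolute.*

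**Remark.** By (i), many points can be brought close together by conditioning them jointly on an event of probability $e^{-b}$. By (ii), conditioning two points separately does not achieve this, even on much rarer events.

Let $\operatorname{sph}^*(G)$ be the least $k$ such that *every* real normed space of dimension $k$ contains distinct points $x_v$, $v\in V(G)$, where distinct vertices $u,v$ are adjacent exactly when $\|x_u-x_v\|<1$. Asking this only of Euclidean space gives the sphericity $\operatorname{sph}(G)$ [14]. A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ earlier neighbors. We always assume $d\ge1$ and $n=|V(G)|\ge2$.

We use two standard facts. The first is Prékopa's theorem that marginals of log-concave functions are log-concave. The second (see [12]) is that if $D$ is convex, $S\subset D$ has positive measure, and $f$ is 1-Lipschitz for $|\cdot|$, then
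$$\gamma_D\Big\{f\ge \textstyle\int f\,d\gamma_D+t\Big\}\le e^{-\lambda kt^2/2},\qquad W_2(\gamma_D,\gamma_S)^2\le\frac2{\lambda k}\log\frac{\gamma(D)}{\gamma(S)}. \tag{1}$$
Here $t\ge0$ and $W_2$ is the quadratic transport distance.

**Theorem 1.** *If $G$ is $d$-degenerate, then $\operatorname{sph}^*(G)\le Cd^{120}\log n$.*

**Proof.** Apply the Lemma to a space of dimension $k\ge Cd^{120}\log n$, and put
$$K'=(1+3\varepsilon)K,\qquad \kappa=\lambda\rho^2k/8.$$
Then $\kappa\le b$, and $e^\kappa\ge4n^2(d+1)^2$ if $C$ is large.

For a closed convex $D\subset A$ with $\mu(D)\ge e^{-b}$, let
$$Y(D)=\Big\{y\in A:\int\operatorname{dist}(x-y,K')\,d\mu_D(x)\le\rho\Big\}.$$
By (ii) and (1),
$$\mu(Y(D))<e^{-(3d+4)b},\qquad \mu_D\{x:\operatorname{dist}(x-y,K')\le\rho/2\}\le e^{-\kappa}\quad(y\in A\setminus Y(D)). \tag{2}$$
If $\mu(D)<e^{-b}$, put $Y(D)=\emptyset$.

We next choose closed convex sets $A_1,\dots,A_{d+1}\subset A$ by dependent random choice (see [7], and [13] for its use with degenerate graphs). For a tuple of points $y=(y_1,\dots,y_p)$ and radii $t=(t_1,\dots,t_p)$, write
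$$D_i(y,t)=A_i\cap\bigcap_{j\le p}(y_j+t_jK).$$
A scalar in place of $t$ stands for a constant vector. Call $y$ *$i$-good* if $\mu(D_i(y,1))\ge e^{-b}$. We claim that the sets can be chosen so that, for all $i$ and $0\le p\le d$,
$$\mu^{\otimes p}\Big\{y\in\Big(\bigcup_{j\ne i}A_j\Big)^p:\ y\text{ is not }i\text{-good}\Big\}\le(d+1)^2e^{-(2d+1)b}. \tag{3}$$

Take groups $Z_1,\dots,Z_{d+1}$ of $2d+2$ samples from $\mu$ each, all independent. Let $\Omega$ be the event in (i), and let $A_i$ consist of the points of $A$ within norm distance 1 of every point of $\bigcup_{j\ne i}Z_j$.

Fix $i$, $y$, and the groups other than $Z_i$. This determines $A_i$. If $\Omega$ occurs and all entries of $y$ lie in $\bigcup_{j\ne i}A_j$, then $Z_i\subset D_i(y,1)$. When $y$ is not $i$-good, this has probability at most $e^{-(2d+2)b}$. Hence the left side of (3) has expectation at most $e^{-(2d+1)b}$ given $\Omega$. Summing over the $(d+1)^2$ pairs $(i,p)$ proves the claim. Fix such sets $A_i$.

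Order the vertices so that each has at most $d$ earlier neighbors, and color them properly with $1,\dots,d+1$. We place them in this order. Let $v$ have color $i$, let $y$ list the positions of its earlier neighbors, and put $D_v=D_i(y,1)$. If $y$ is $i$-good, draw $x_v$ from $\mu_{D_v}$. Otherwise say that $v$ *fails*, and draw $x_v$ from $\mu$.

Given the past, $x_v$ always has density at most $e^b$ with respect to $\mu$. So any $j$ of the points have joint density at most $e^{jb}$ with respect to $\mu^{\otimes j}$. By (3), a given vertex is the first to fail with probability at most $(d+1)^2e^{-b}$.

Let $w$ be an earlier non-neighbor of $v$. The set $D_v$ is a function of at most $d$ points, and $x_w$ is not among them. By (2),
$$\Pr\big(x_w\in Y(D_v)\big)\le e^{(d+1)b}e^{-(3d+4)b}\le e^{-b}.$$
If $v$ does not fail and $x_w\notin Y(D_v)$, then $x_v-x_w\in K'$ has conditional probability at most $e^{-\kappa}$.

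These probabilities sum to at most $(n(d+1)^2+n^2)e^{-\kappa}<1$. In some outcome, therefore, all edges have length at most 1 and all non-edges have length greater than $1+3\varepsilon$. Divide the points by $1+\varepsilon$. ∎

In Euclidean space, [9] gives dimension $O(\log n)$ for trees and $O(d^2\log n)$ for maximum degree $d$. In $\ell_\infty$, dimension $O(d\log n)$ suffices for $d$-degenerate graphs [1]. For arbitrary norms, the closest earlier result known to us is that of Altschuler, Dodos, Tikhomirov and Tyros [2]. They show that large trees of bounded degree need only dimension $O(\log n/\log\log n)$. Forests are 1-degenerate and planar graphs are 5-degenerate, so Theorem 1 contains the following.

**Corollary 1.** *Every forest and every planar graph satisfies $\operatorname{sph}^*(G)\le C\log n$. Every graph of maximum degree $d$ satisfies $\operatorname{sph}^*(G)\le Cd^{120}\log n$.*

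**Remark.** The factor $\log n$ is needed in every norm. For a star, comparing volumes gives $n-1\le3^k$. For random regular graphs of fixed degree at least 3, it is a theorem of Altschuler and Tikhomirov [3]. Some power of $d$ is also needed, since $\operatorname{sph}(K_{d,d})\ge d$ [14, 15]. We have not tried to optimize the exponent 120.

For families closed under taking subgraphs, no norm is much worse than the Euclidean one.

**Corollary 2.** *If every subgraph of $G$ has sphericity at most $s$, then $\operatorname{sph}^*(G)\le C(s\log n)^{121}$.*

**Proof.** We may assume that $G$ has an edge. Let $d$ be least such that $G$ is $d$-degenerate. Some subgraph, on $n'$ vertices say, has minimum degree at least $d$, and so has at least $2^{dn'/2}$ spanning subgraphs. By Warren's bound on sign patterns [21], at most $(Cn')^{sn'}$ graphs on these vertices have sphericity at most $s$. Thus $d\le Cs\log n$. ∎

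**Remark.** The bounds of [9] for graphs with bounded least eigenvalue and for complements of forests do not extend to all norms. The complement of a perfect matching has least eigenvalue at least $-2$, yet it needs dimension at least $n/2$ in $\ell_\infty$ [19].

A fixed point argument makes the distances exact. Such arguments are familiar from the study of equilateral sets (see [20]).

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $G$ be $d$-degenerate, let $\theta=cd^{-6}$, and assign to each edge $uv$ a number $\ell_{uv}\in[1,1+\theta]$. Then every real normed space of dimension $k\ge(2d)^C\log n$ contains points $x_v$ such that*
$$\|x_u-x_v\|=\ell_{uv}\ \text{ for edges},\qquad \|x_u-x_v\|>1+2\theta\ \text{ for non-edges}.$$

**Proof.** Keep the notation, the order, the coloring and the sets $A_i$ of the preceding proof. Choose $c$ so that $\theta\le\varepsilon/2$. After scaling by $1+\varepsilon$, it suffices to realize lengths $\ell_{uv}\in[1+\varepsilon,1+2\varepsilon]$ with all non-edges longer than $1+3\varepsilon$.

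By Prékopa's theorem, $\log\mu(D_i(y,t))$ is concave in $(y,t)$. In particular, the $i$-good $p$-tuples form a convex set. If $y$ is $i$-good and all $t_j\ge1+\varepsilon$, the logarithm grows by at most $b\le k$ between $t-\varepsilon$ and $t$. Concavity then gives
$$\mu(D_i(y,t+s))\le e^{ks/\varepsilon}\mu(D_i(y,t))\qquad(s\ge0). \tag{4}$$

Put $\sigma=\varepsilon\kappa/(4k)$ and $r=\sigma\lambda/C_1$, so that $r<\rho/5$. By (iii) there is a set $W$ of at most $e^b$ points with $rB\subset W+\sigma K$.

*Coupling different radii.* For each $p\le d$, divide the cube $Q=[1+\varepsilon,2]^p$ by a grid of mesh at most $s<1$, and triangulate the cells without adding vertices. We can do this with at most $M=(3/s)^d$ grid points.

For an $i$-good $y$ and a grid point $t$, let $\Phi_t$ be the optimal (Brenier) transport map from $\gamma$ to $\mu_{D_i(y,t)}$. The target is $\gamma$ conditioned on a convex set, so $\Phi_t$ is 1-Lipschitz by Caffarelli's theorem [5].

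Let $t,t'$ be vertices of one simplex. By (4), both $D_i(y,t)$ and $D_i(y,t')$ are subsets of $D_i(y,t+s)$ of relative measure at least $e^{-2ks/\varepsilon}$. By (1), the $W_2$-distance $\omega$ between the two target measures is at most $4\sqrt{s/(\varepsilon\lambda)}$. We show below that, for $\xi\sim\gamma$,
$$\big(\mathbb E|\Phi_t(\xi)-\Phi_{t'}(\xi)|^2\big)^{1/2}\le \omega+2\big(\omega/\sqrt\lambda\big)^{1/2}. \tag{5}$$
Choose $s$ so that the right side is at most $r/2$. Then (1) gives
$$\Pr\big(|\Phi_t(\xi)-\Phi_{t'}(\xi)|>r\big)\le e^{-\lambda kr^2/32}. \tag{6}$$

The numbers $\lambda$, $\kappa/k$, $r$ and $s$ can all be taken to be at least a fixed negative power of $2d$. So if the exponent in the theorem is large enough, then $M\le e^b$ and the four probability bounds below sum to less than 1.

*The construction.* Let $v$ have color $i$, and let $y$ list the positions of its earlier neighbors. Index the coordinates of $Q$ by these neighbors. If $y$ is $i$-good, draw one fresh $\xi\sim\gamma$ and put $X_v(t)=\Phi_t(\xi)$ at every grid point. Otherwise let all $X_v(t)$ equal one fresh point drawn from $\mu$. Call the values at grid points the *samples* of $v$, and extend $X_v$ to $Q$ linearly on each simplex.

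If some $t\in Q$ satisfies
$$\|X_v(t)-x_u\|=\ell_{uv}\quad\text{for every earlier neighbor }u, \tag{7}$$
put $x_v=X_v(t)$ for the lexicographically first such $t$. Otherwise let $x_v$ be the first sample. In either case $x_v\in A$.

Given the past, each sample has density at most $e^b$ with respect to $\mu$. Hence specified samples of $j$ distinct vertices have joint density at most $e^{jb}$. We exclude four events.

**(E1)** For some $v$, of color $i$, a tuple made of one sample of each earlier neighbor has all its entries in $\bigcup_{j\ne i}A_j$ and is not $i$-good.

By (3), this has probability at most
$$nM^de^{db}(d+1)^2e^{-(2d+1)b}\le n(d+1)^2e^{-b}.$$
Until it occurs, every tuple $y$ met in the construction is good. Indeed, by induction the samples of each earlier vertex lie in the set $A_j$ of its color, so $y$ is a convex combination of good tuples.

**(E2)** Two samples of one vertex, belonging to a common simplex, are more than $r$ apart in $|\cdot|$.

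By (6), this has probability at most $nM^2e^{-\lambda kr^2/32}$. Until it occurs, each $x_u$ is within $r$ of a sample of $u$.

**(E3)** For some $v$, of color $i$, and some earlier vertex $w$, a sample of $w$ lies in $Y(\hat D)$ for a set
$$\hat D=A_i\cap\bigcap_u\big(\hat y_u+(t_u+\sigma)K\big).$$
Here $u$ runs over the earlier neighbors of $v$ other than $w$, each $\hat y_u$ is a sample of $u$ plus a point of $W$, and $t$ is a grid point.

For given $v$ and $w$ there are at most $M^{d+2}e^{db}\le e^{(2d+2)b}$ choices. By (2), each has probability at most $e^{(d+1)b-(3d+4)b}$. The total is at most $n^2e^{-b}$.

Suppose now that the samples drawn before $v$ witness none of (E1)–(E3), and let $w$ precede $v$. Call $t\in Q$ *free for $w$* if either $w$ is not adjacent to $v$, or $t_w=2$. Take a grid point $t$ that is free for $w$. Since $A\subset x_w+2K$, the set $D=D_i(y,t)$ involves no constraint from $w$.

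Choose the $\hat y_u$ in (E3) so that $\|\hat y_u-x_u\|\le\sigma$. Then $D\subset\hat D\subset D_i(y,t+2\sigma)$, and (4) gives
$$e^{-b}\le\mu(\hat D)\le e^{\kappa/2}\mu(D).$$
Some sample of $w$ is within $r$ of $x_w$, and it lies outside $Y(\hat D)$. By (2), the inequality
$$\operatorname{dist}(X_v(t)-x_w,K')>\rho/2-r \tag{8}$$
fails with conditional probability at most $e^{\kappa/2}e^{-\kappa}$.

**(E4)** Inequality (8) fails for some $v,w,t$ in the situation just described.

This has probability at most $n^2Me^{-\kappa/2}$.

Fix an outcome in which none of the four events occurs. Every $t\in Q$ that is free for $w$ shares a simplex with a grid point that is free for $w$. As $\rho/2-2r>0$, we obtain
$$\|X_v(t)-x_w\|>1+3\varepsilon\qquad\text{whenever }t\text{ is free for }w.$$
This settles the non-edges.

For an earlier neighbor $u$ of $v$, it shows that the continuous function $\|X_v(t)-x_u\|-\ell_{uv}$ is positive on the face $t_u=2$. On the opposite face, $X_v(t)$ is a convex combination of points of $x_u+(1+\varepsilon)K$, so the function is at most 0. By the Poincaré–Miranda theorem, these functions have a common zero in $Q$. Thus (7) holds at every vertex. ∎

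**Proof of Inequality (5).** The argument is Ambrosio's (see [11]). Write $\Phi=\nabla\varphi$ and $\Phi'$ for the two maps, and note that $\mathbb E|\xi|^2=1/\lambda$.

Let $Z$ have the law of $\Phi(\xi)$ and be optimally coupled to $\Phi'(\xi)$. Let $Z'$ have the law of $\Phi'(\xi)$ and be optimally coupled to $\Phi(\xi)$. The Cauchy–Schwarz inequality and the optimality of $\Phi'$ give
$$\mathbb E\langle\xi,Z\rangle\ge\mathbb E\langle\xi,\Phi'(\xi)\rangle-\frac{\omega}{\sqrt\lambda}\ge\mathbb E\langle\xi,Z'\rangle-\frac{\omega}{\sqrt\lambda}\ge\mathbb E\langle\xi,\Phi(\xi)\rangle-\frac{2\omega}{\sqrt\lambda}.$$
Since $\varphi$ is convex with 1-Lipschitz gradient, its Legendre transform satisfies
$$\varphi^*(Z)\ge\varphi^*(\Phi(\xi))+\langle\xi,Z-\Phi(\xi)\rangle+\tfrac12|Z-\Phi(\xi)|^2.$$
Taking expectations yields $\mathbb E|Z-\Phi(\xi)|^2\le4\omega/\sqrt\lambda$. The triangle inequality now gives (5). ∎

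Contact representations by Euclidean balls were studied in [10]. Theorem 2 supplies them for every shape.

**Corollary 3.** *Let $F\subset\mathbb R^k$ be a convex body, not necessarily symmetric. If $G$ is $d$-degenerate and $k\ge(2d)^C\log n$, then $G$ is the contact graph of a packing of translates of $F$.*

**Proof.** Use the norm with unit ball $F-F$, and take all $\ell_{uv}=1$. ∎

**Remark.** For complete graphs, Theorem 2 gives $k^c$ equidistant points in every $k$-dimensional normed space. This may be compared with the bound $\exp(c\sqrt{\log k})$ of Swanepoel and Villa [20].

## 2. AN ENTROPY PROOF OF THE LEMMA

By a theorem of Pisier [17, Chapter 7], there are an absolute constant $C_1\ge1$ and an ellipsoid $B$ such that, for all $t\ge1$,

- $B$ is covered by $\exp(C_1k/t)$ translates of $tK$;
- $K$ is covered by $\exp(C_1k/t)$ translates of $tB$.

This defines $|\cdot|$ and gives (iii).

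Put $q=2(d+1)^2$ and $\delta=1/(24d+40)$. Let $m$ be the least positive integer with $m\ge4q^2\delta^{-1}\log(10m)$. Then $2q\le m\le Cd^5\log(2d)$. Set
$$N=100m^2,\quad \varepsilon=\frac1{240m},\quad R=\frac{C_1N}\varepsilon,\quad \rho=\frac{\varepsilon}{N^2R},\quad \lambda=\frac{\delta}{10mqR^2}.$$
Thus $\varepsilon\ge cd^{-6}$ and $\lambda\rho^2\ge cd^{-3}m^{-23}\ge cd^{-119}$.

Let $L=K\cap RB$. A tuple of points is a *clique* if all its pairwise differences lie in $L$. The cliques $(x_1,\dots,x_N)$ with $x_1=0$ form a convex body $P\subset\mathbb R^{(N-1)k}$. Define $a$ by
$$\operatorname{vol}P=e^{(N-1)ak}.$$
Since $P\supset(L/2)^{N-1}$,
$$\log\operatorname{vol}L\le(a+\log2)k. \tag{9}$$

The first proposition says that two independent points cannot stay close if each is spread over a volume noticeably larger than $e^{ak}$. The second finds a convex set of such a volume in which small cliques are nevertheless plentiful.

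**Proposition 1.** *If $x,y$ are independent bounded random vectors with densities at most $e^{-(a+6\varepsilon)k}$, then $\mathbb E\operatorname{dist}(x-y,(1+3\varepsilon)K)>\rho$.*

**Proof.** Suppose not. By McCann's displacement convexity theorem [16], the laws of $x$ and $y$ have a coupling whose midpoint obeys the same density bound. Take independent copies $(x_i,y_i)$, $i\le N$, of this coupling, and put $z_i=(x_i+y_i)/2$. For $i\ne j$,
$$z_i-z_j=\tfrac12(x_i-y_j)-\tfrac12(x_j-y_i),$$
and both brackets have the law of $x-y$. The distance to a symmetric convex set is an even convex function, so
$$\mathbb E\operatorname{dist}(z_i-z_j,(1+3\varepsilon)K)\le\rho.$$

By Markov's inequality, with probability at least $1/2$ all the differences lie in
$$K^+=(1+3\varepsilon)K+N^2\rho B.$$
Conditioning on a suitable value of $z_1$ and translating, we see that the tuples with $z_1=0$ and all differences in $K^+$ have volume at least $\frac12e^{(N-1)(a+6\varepsilon)k}$.

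The ball $N^2\rho B=(\varepsilon/R)B$ is covered by $e^{\varepsilon k/N}$ translates of $\varepsilon K$, and $K$ is covered by $e^{\varepsilon k/N}$ translates of $RB$. Hence $K^+$ is covered by $e^{2\varepsilon k/N}$ sets of the form
$$\big(w+(1+4\varepsilon)K\big)\cap\big(w'+(1+4\varepsilon)RB\big).$$
There are at most $e^{(N-1)\varepsilon k}$ ways to assign one such set to each pair $i<j$.

For a fixed assignment, the tuples whose differences lie in the assigned sets form a convex set $P'$. The shifts cancel in $\frac12(P'-P')$, which therefore lies in $(1+4\varepsilon)P$. By the Brunn–Minkowski inequality, $\operatorname{vol}P'\le e^{(N-1)(a+4\varepsilon)k}$. Summing over assignments gives
$$\tfrac12e^{(N-1)(a+6\varepsilon)k}\le e^{(N-1)(a+5\varepsilon)k}.$$
This is false, since $(N-1)\varepsilon\ge1$. ∎

**Proposition 2.** *If $k\ge Cd^{20}$, there are a number $g\in[1/(20m),1]$ and a convex body $A\subset L$ such that*
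$$\operatorname{vol}A\ge e^{(a+g-\delta g)k},\qquad \operatorname{vol}\{\text{cliques in }A^q\}\ge e^{-3\delta gk}(\operatorname{vol}A)^q.$$

The proof conditions on a few points to make the next ones nearly independent, a device used for example in [18]. It also uses the sharp Young inequality, which Arias-de-Reyna, Ball and Villa [4] applied to distances in normed spaces. We need its entropy form (see [6]). If $U,V$ are jointly distributed in $\mathbb R^k$ and the differential entropies below are finite, then
$$h(U,V)\le\tfrac23\big(h(U)+h(V)+h(U-V)\big)-\tfrac k2\log\tfrac43. \tag{10}$$

**Proof.** Let $(x_1,\dots,x_N)$ be uniform on $P$. Permuting the points, and translating the new first point to 0, is a volume-preserving linear map of $P$ onto itself. So the law of the array of differences is invariant under permutations.

For a nonempty index set $S$, define its *shape* as $\Delta_S=(x_i-x_s)_{i\in S\setminus\{s\}}$, where $s\in S$. A different choice of $s$ changes the shape by a volume-preserving linear map. Hence $h(\Delta_S)$ depends only on $|S|$. Call it $F(|S|)$, with $F(1)=0$, and put
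$$u_j=\frac{F(j+1)-F(j)}k-a\qquad(1\le j<N).$$
Then $(a+u_j)k$ is the entropy of one further difference $x_i-x_1$ given $\Delta_{\{1,\dots,j\}}$. Conditioning reduces entropy, so the sequence $u_j$ is nonincreasing. Its sum is 0 by the definition of $a$, and $u_1\le\log2$ by (9).

*We first show that $u_m\ge1/(10m)$.* Take disjoint sets $S_0,S_1,S_2$ of size $m$ and indices $s_i\in S_i$. Put
$$\Sigma=(\Delta_{S_0},\Delta_{S_1},\Delta_{S_2}),\qquad U=x_{s_1}-x_{s_0},\qquad V=x_{s_2}-x_{s_0}.$$
By symmetry, $h(U\mid\Sigma)=h(V\mid\Sigma)=h(U-V\mid\Sigma)$. Applying (10) conditionally on $\Sigma$, we bound the mutual information:
$$I(U;V\mid\Sigma)\ge\tfrac k2\log\tfrac43\ge\tfrac k7.$$
The chain rule gives
$$2F(2m)-F(m)-F(3m)=I\big(\Delta_{S_1},U\,;\,\Delta_{S_2},V\mid\Delta_{S_0}\big)\ge I(U;V\mid\Sigma).$$
The left side is at most $km(u_m-u_{3m})$. Therefore $u_m\ge u_{3m}+1/(7m)$.

On the other hand,
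$$0=\sum_ju_j\le3m\log2+(N-3m)u_{3m},$$
so $u_{3m}\ge-1/(40m)$. It follows that $u_m\ge1/(10m)$.

*Next we choose the points on which to condition.* The numbers $u_1,u_{1+q},u_{1+2q},\dots$ with index at most $m$ all lie in $[1/(10m),1]$, and there are at least $m/(2q)$ steps between them. So some $j\le m-q$ satisfies
$$1-\frac{u_{j+q}}{u_j}\le\log\frac{u_j}{u_{j+q}}\le\frac{2q\log(10m)}m\le\frac\delta{2q}.$$
Put $y_i=x_{j+i}-x_1$ for $1\le i\le q$. Given $\Delta_{\{1,\dots,j\}}=\zeta$, these vectors are exchangeable, lie in $L$, form a clique, and have a log-concave joint density. Define
$$H(\zeta)=h(y_1\mid\zeta),\qquad J(\zeta)=qH(\zeta)-h(y_1,\dots,y_q\mid\zeta)\ge0.$$
Averaging over $\zeta$, we have
$$\mathbb EH=(a+u_j)k,\qquad \mathbb EJ=k\sum_{i=0}^{q-1}(u_j-u_{j+i})\le\tfrac12\delta u_jk.$$
We can therefore fix $\zeta$ so that $g=H/k-a$ satisfies $g-J/(\delta k)\ge u_j/2$. Then $g\ge1/(20m)$ and $J\le\delta gk$. Also $g\le1$ by (9).

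*Finally we pass from entropy to volume.* Let $f$ be the conditional density of $y_1$, and $f_q$ that of $(y_1,\dots,y_q)$. Put $\alpha=\delta gk/q$. The assumption $k\ge Cd^{20}$ ensures that $\alpha^2\ge4qk$. Let $A$ be the closure of the convex set $\{f\ge e^{-H-\alpha}\}$. Then $A\subset L$ and $\operatorname{vol}A\le e^{H+\alpha}$.

If $Z$ has a log-concave density $\phi$ on $\mathbb R^p$, then $-\log\phi(Z)$ has mean $h(Z)$ and variance at most $p$ (see [8]). By Chebyshev's inequality, with probability at least $1-2qk/\alpha^2\ge1/2$, all $y_i$ lie in $A$ and
$$f_q(y_1,\dots,y_q)\le e^{-qH+J+\alpha}.$$
The cliques in $A^q$ thus have volume at least
$$\tfrac12e^{qH-J-\alpha}\ge e^{qH-J-2\alpha}.$$
This volume is at most $(\operatorname{vol}A)^q$, so $\log\operatorname{vol}A\ge H-\delta gk$. Its ratio to $(\operatorname{vol}A)^q$ is at least $e^{-J-(q+2)\alpha}\ge e^{-3\delta gk}$. ∎

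**Proof of the Lemma.** Take $A$ and $g$ from Proposition 2, and put $b=4\delta gk$. Then $\lambda k\le b\le k$. Since $A\subset RB$, the density of $\mu=\gamma_A$ differs from the uniform density on $A$ by a factor of at most
$$e^{\lambda kR^2/2}=e^{\delta k/(20mq)}\le e^{\delta gk/q}.$$
Hence $q$ independent samples form a clique with probability at least $e^{-4\delta gk}=e^{-b}$. As $L\subset K$, this proves (i).

The density of $\mu$ is at most $\exp(-(a+g)k+b)$. If $\mu(S)\ge e^{-(3d+4)b}$, then the density of $\mu_S$ is at most
$$\exp\big(-(a+g)k+(3d+5)b\big)=e^{-(a+g/2)k}\le e^{-(a+6\varepsilon)k}.$$
The same holds for $\mu_T$, and (ii) follows from Proposition 1. ∎
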